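# A dimension-free converse for kernel density estimation on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be an arbitrary compactly supported probability measure on $\mathbb R^D$, and let $d>0$ be a real number. We ask when a smooth, compactly supported radial kernel, with the usual bandwidth, estimates all $\beta$-Hölder densities with respect to $\mu$ at the rate $n^{-\beta/(2\beta+d)}$, uniformly over the support.

For $\beta=2$ and a nonnegative kernel, this happens if and only if $d$ is an integer and $\mu$ is the volume measure of a closed $d$-manifold of positive reach. For non-integer $\beta>2$ and a kernel of order $\beta$, it happens if and only if $\mu$ is the volume measure of a closed $\beta$-Hölder $d$-manifold. Both equivalences are quantitative, with constants independent of $D$. For non-integer $\beta>1$, we also show that attaining the rate up to a large sample size $n$ forces the support to lie within $O(n^{-\beta/(2\beta+d)})$ of a closed $\beta$-Hölder manifold.

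## Introduction

**Setting.** A cloud of independent points $X_1,\dots,X_n$ is observed in $\mathbb R^D$, where $D$ may be very large. The aim is to recover their density at a point $x$ of the support. The simplest procedure is
$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(X_i-x),\qquad K_h(v)=h^{-d}K(v/h).$$
It uses nothing about the support except the number $d$.

Its analysis usually starts from the assumption that the support is a submanifold. [Berenfeld and Hoffmann, 2020, 2021] obtain the minimax rate $n^{-\beta/(2\beta+d)}$ for $\beta$-Hölder densities when the support is $\alpha$-Hölder with $\alpha\ge\beta+1$ and its reach is bounded below. (We index $\alpha$ as in their 2020 talk.) They also prove that no estimator is uniformly consistent over their model once the bound on the reach is dropped.

This last result concerns the worst case over a model, and says nothing about a given support. Could $\hat f_h$ be just as accurate on some singular set, fractal or rough manifold? For the range of smoothness described below, it cannot: the geometric assumptions follow from the rate.

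**Earlier work.**

- Sufficient conditions for kernel methods on manifolds appear in [Ozakin and Gray, 2009], [Berenfeld and Hoffmann, 2021], [Divol, 2022] and [Bae and Polonik, 2026]. Rectifiable sets are treated in [Kendrick, 2025].
- For Lebesgue densities, the rate of a kernel estimator determines the smoothness of the density [Kerkyacharian and Picard, 1993]. There the reference measure is given.
- The closest converses come from geometric measure theory. Convergence of $r^{-d}\mu(B(x,r))$ to a positive finite limit forces integer dimension and rectifiability [Marstrand, 1964; Preiss, 1987]. A uniform Hölder rate gives a $C^{1,\gamma}$ manifold, for some $\gamma>0$, outside a null set [David et al., 2001; Preiss et al., 2009]. These theorems concern a fixed $D$, allow singular points, and give neither reach nor higher derivatives.

**Contribution.** We prove the following.

- Positive reach is equivalent to the rate $n^{-2/(4+d)}$, for every nonnegative radial kernel.
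- For non-integer $\beta>2$, radial kernels need exactly $\alpha=\beta$. The condition $\alpha=\beta+1$ is exact if all non-radial kernels must work as well.
- For non-integer $\beta>1$, a converse holds at finite sample size. It applies to thick or atomic measures.
- On each individual manifold, regularity limits the rate of every local linear estimator with smooth weights.

Section 1 sets up the model and Section 2 states the results. Section 3 gives two examples. The proofs are in the Appendix.

## 1. A statistical model for sampling on an arbitrary support

### 1.1 Hölder spaces, volume and reach

We write $|\cdot|$ for Euclidean and operator norms. For $s>0$ and $\ell=\lceil s\rceil-1$, let $\|g\|_s$ be the maximum of the sup norms of $g,dg,\dots,d^\ell g$ and of the $(s-\ell)$-Hölder coefficient of $d^\ell g$.

**Definition 1.** For $\alpha>1$ and an integer $d$, the class $\mathcal C^d_\alpha(\rho,L)$ consists of the compact sets $M\subset\mathbb R^D$ with the following property. For each $x\in M$ there are a $d$-dimensional subspace $T$ and a map $g:B_T(0,\rho)\to T^\perp$ such that
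$$g(0)=0,\quad dg(0)=0,\quad \|g\|_\alpha\le L,\quad M\cap B(x,\rho)=(x+\operatorname{graph}g)\cap B(x,\rho).$$

We call such a set a closed $\alpha$-Hölder manifold. It need not be connected. Its volume measure $\mu_M=\mathcal H^d|_M$ has density $J(dg)$ in a chart, where $J(B)=\det(I+B^\top B)^{1/2}$.

The reach $\tau_M$ of a closed $C^1$ submanifold is the largest $\tau$ such that $\operatorname{dist}(y-x,T_xM)\le|y-x|^2/(2\tau)$ for all $x,y\in M$ [Federer, 1959, Thm 4.18]. Thus $M\in\mathcal C^d_\alpha(\rho,L)$ with $\alpha\ge2$ implies $\tau_M\ge\min(\rho/2,1/L)$. Conversely, it is classical that $\tau_M\ge\tau$ implies $M\in\mathcal C^d_2(\rho,L)$, with $\rho,L$ depending only on $\tau$ and $d$.

### 1.2 Kernels

Fix a real number $d>0$. A *kernel* is a $C^\infty$ function $K:\mathbb R^D\to\mathbb R$ that vanishes outside the unit ball. It is *admissible* if
$$K(0)\ne0\qquad\text{and}\qquad\inf_{|\omega|=1}\int_0^1K(r\omega)r^{d-1}dr>0.\tag{1}$$
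It is *radial* if $K(v)=k(|v|^2)$ with $k$ smooth, $k(0)\neq0$ and
$$\frac{\pi^{d/2}}{\Gamma(d/2)}\int_0^1k(t)t^{d/2-1}dt=1.$$
Radial kernels are admissible. A radial kernel has *order* $\beta$ if $\int_0^1k(t)t^{d/2-1+j}dt=0$ for all integers $j$ with $0<2j<\beta$.

When $d$ is an integer, a general kernel has order $\beta$ if $\int_TKQ=Q(0)$ for every $d$-dimensional subspace $T$ and every polynomial $Q$ of degree less than $\beta$. The two definitions agree for radial kernels.

Constants depend on $K$ only through bounds on its derivatives and lower bounds on the absolute values of the two quantities in (1). For a radial kernel, they therefore depend only on $k$.

### 1.3 Statistical model

Let $\mu$ be any probability measure with compact support $S\subset\mathbb R^D$. For a volume measure, total mass one is only a choice of the unit of length. The observations have law $f\mu$, where $f$ belongs to
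$$\mathcal F^\beta(\mu)=\Big\{f:\mathbb R^D\to[0,\infty)\ :\ \|f\|_\beta\le2,\ \int f\,d\mu=1\Big\}.$$
Smoothness is measured in the ambient space, since $S$ has no charts a priori. Put $h_n=n^{-1/(2\beta+d)}$.

**Definition 2.** The kernel $K$ *attains the rate $\beta$ on $\mu$, with constant $A$, up to $n_0$* if
$$\sup_{f\in\mathcal F^\beta(\mu)}\ \sup_{x\in S}\ \mathbb E\big[|\hat f_{h_n}(x)-f(x)|^2\big]^{1/2}\le A\,n^{-\frac{\beta}{2\beta+d}}\qquad\text{for }1\le n\le n_0.$$
We omit $n_0$ when this holds for all $n$.

## 2. Main results

### 2.1 Upper bound

Radial kernels need one derivative less from the support than the bound of Berenfeld and Hoffmann requires.

**Proposition 1.** *Let $\alpha\ge2$, $0<\beta\le\alpha$ and $M\in\mathcal C^d_\alpha(\rho,L)$. Let $K$ be radial of order $\beta$, and let $f:M\to\mathbb R$ satisfy $\|f\|_\beta\le B$ in every chart of Definition 1. Then*
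$$\Big|\int K_h(y-x)f(y)\,d\mu_M(y)-f(x)\Big|\le Ch^\beta\qquad(x\in M,\ 0<h\le\rho\wedge1).$$
*If $f$ is a probability density, the root mean squared error of $\hat f_{h_n}(x)$ is at most $Cn^{-\beta/(2\beta+d)}$. The constant $C$ does not depend on $D$.*

### 2.2 The converse

**Theorem 2 (reach).** *Let $K$ be a nonnegative radial kernel. The following are equivalent.*

1. *$K$ attains the rate $2$ on $\mu$, with some constant $A$.*
2. *$d$ is an integer and $\mu=\mu_M$, where $M$ is a closed $C^1$ $d$-submanifold with reach at least some $\tau>0$.*

*Each of $A$ and $\tau$ can be chosen as a function of the other, of $d$ and of $k$ only.*

**Theorem 3 (higher orders).** *Let $\beta>2$ be a non-integer and let $K$ be radial of order $\beta$. The following are equivalent.*

1. *$K$ attains the rate $\beta$ on $\mu$, with some constant $A$.*
2. *$d$ is an integer and $\mu=\mu_M$, where $M\in\mathcal C^d_\beta(\rho,L)$ for some $\rho,L$.*

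*Each of $A$ and $(\rho,L)$ can be chosen as a function of the other, of $d,\beta$ and of $k$ only.*

In particular, if one of these rates holds uniformly over a family of measures, in any ambient dimensions, then the reach is bounded below over that family.

### 2.3 Finite samples

Real data do not lie exactly on a manifold, and a rate can only be observed over a finite range of $n$. A converse still holds.

**Theorem 4.** *Let $\beta>1$ be a non-integer and let $K$ be admissible. Suppose that $K$ attains the rate $\beta$ on $\mu$, with constant $A$, up to some $n_0\ge C$. Then $d$ is an integer, and there is $M\in\mathcal C^d_\beta(\rho,L)$ with*
$$\sup_{x\in S}\operatorname{dist}(x,M)\le Cn_0^{-\frac\beta{2\beta+d}},\qquad\sup_{x\in M}\operatorname{dist}(x,S)\le Cn_0^{-\frac1{2\beta+d}}.$$
*Here $C,\rho,L$ depend only on $A,d,\beta,K$. If the rate holds for all $n$, then $S$ itself belongs to $\mathcal C^d_\beta(\rho,L)$.*

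Up to a constant, the support is therefore no thicker than the estimation error.

### 2.4 Other kernels and other weights

Berenfeld and Hoffmann allow non-radial kernels. For that larger class, their exponent cannot be lowered.

**Theorem 5.** *Let $d$ be an integer and let $\beta>0$ be a non-integer. Every kernel of order $\beta$ attains the rate $\beta$ on $\mu$ if and only if $\mu$ is the volume measure of a closed $(\beta+1)$-Hölder $d$-manifold.*

Now let $M$ be a closed $C^1$ $d$-manifold of volume one. Set $\alpha_M=\sup\{\alpha: M\text{ is }\alpha\text{-Hölder}\}$, or $\alpha_M=1$ if there is no such $\alpha$. A *smooth local estimator* has the form $n^{-1}\sum_iW_n(x,X_i)$, with deterministic weights such that, for some $b_n\to0$,
$$W_n(x,y)=0\ \text{ if }|x-y|\ge b_n,\qquad|d_x^jW_n(x,y)|\le C_jb_n^{-d-j}\ \text{ for all }j\ge0,\ x\in\mathbb R^D.$$
This covers every kernel with every deterministic bandwidth tending to zero. The weights may even depend on $M$.

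**Theorem 6.** *Let $\beta>0$ and $s>1$. Suppose that a smooth local estimator has root mean squared error $O(n^{-s/(2s+d)})$, uniformly over $x\in M$ and $f\in\mathcal F^\beta(\mu_M)$. Then $s\le\alpha_M\wedge\beta$. Conversely, radial kernels attain this rate for every $s$ with $2\le s<\alpha_M\wedge\beta$.*

### 2.5 The underlying geometric statement

Define the smoothed mass and the mean shift by
$$F(x,h)=\int K_h(y-x)\,d\mu(y),\qquad m(x,h)=\int(y-x)K_h(y-x)\,d\mu(y).$$

**Proposition 7.** *Let $K$ be admissible, let $\alpha>1$ be a non-integer, and let $\kappa>0$ and $h_0\ge0$. Suppose that for all $x\in S$, all positive $h\in[h_0,1]$, all unit vectors $\theta$ and all integers $1\le j<\alpha$,*

- (a) $\mu(B(x,h))\le Ah^d$,
- (b) $|F(x,h)-1|\le Ah^\kappa$,
- (c) $\big|\int\langle\theta,y-x\rangle^jK_h(y-x)\,d\mu(y)\big|\le Ah^\alpha$.

*If $h_0\le1/C$, then $d$ is an integer and there is $M\in\mathcal C^d_\alpha(\rho,L)$ such that $S$ lies within $Ch_0^\alpha$ of $M$, and $M$ lies within $Ch_0$ of $S$. Here $C,\rho,L$ depend only on $A,d,\alpha,\kappa,K$.*

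The mean shift nearly vanishes on $S$. Differentiating this constraint shows that $S$ is nearly flat at small scales. We then apply the kernel to the residual of a polynomial graph fitted to $S$. The residual is nearly reproduced, so it is nearly smooth, and this gives a better fit at a smaller scale.

At $\beta=2$ a further step is needed. The mean shift bounds only the mean curvature, and the smoothed mass bounds the rest of the second fundamental form.

## 3. Illustrations

**The light cone.** On the cone $\{x_4^2=x_1^2+x_2^2+x_3^2\}\subset\mathbb R^4$, every ball centred on the cone has $\mathcal H^3$-measure exactly $\frac43\pi r^3$ [Kowalski and Preiss, 1987]. Close up the cone smoothly away from its vertex, and dilate it to volume one. Let $K$ be radial of order $\beta$.

For small $h$, we have $F=1$ near the vertex. Elsewhere $F=1+O(h^\beta)$, by the local proof of Proposition 1. So the single density $f=1$ is estimated at the rate $n^{-\beta/(2\beta+3)}$. When $\beta\le1$, so is all of $\mathcal F^\beta$, because $|f(y)-f(x)|\le2|y-x|^\beta$.

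The support is not a manifold. Hence Theorem 4 fails for $\beta\le1$, and Theorems 2 and 3 need more than one density.

**Two sheets.** Let $\beta>2$, let $K$ be radial of order $\beta$, and let $M\subset\mathbb R^{D-1}$ be smooth, closed and of volume one. Put $\eta=h_{n_0}^\beta$ and $\mu=\mu_M\otimes\frac12(\delta_\eta+\delta_{-\eta})$.

Compared with $\mu_M$, the bias changes by $O(\eta+\eta^2/h^2)$, which is $O(h^\beta)$ for $h\ge h_{n_0}$. So $K$ attains the rate $\beta$ up to $n_0$, with a constant independent of $n_0$.

Suppose that $S$ lay within $\eta/4$ of a manifold from a fixed class $\mathcal C^d_\beta(\rho,L)$. Near $S$, that manifold would have nearly horizontal tangent planes, since it follows $M\times\{\eta\}$. It would also have steep chords of length of order $\eta$. This is impossible for large $n_0$, so the thickness exponent in Theorem 4 is optimal for $\beta>2$.

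## 4. Conclusion

- For $\beta=2$ with a nonnegative radial kernel, and for non-integer $\beta>2$ with a radial kernel of order $\beta$, the measures on which the intrinsic rate is attained are completely determined.
- Integer dimension, the manifold structure, the absence of boundary and the bound on the reach all follow from that rate.
- We do not prove an equivalence for radial kernels when $1<\beta<2$ or when $\beta\ge3$ is an integer.
- The results concern linear estimators with deterministic bandwidths, and risk bounds that are uniform over the support. They do not determine the minimax rate over all estimators when $\alpha<\beta$.

## Appendix. Proofs

### A.1 Upper bounds

*Proof of Proposition 1.* In the chart at $x$, the integral equals
$$\int_{|u|\le1}k\big(|u|^2+h^{-2}|g(hu)|^2\big)\,J(dg(hu))\,f(hu)\,du.\tag{2}$$
Replace $g$ and $f$ by their Taylor polynomials at $0$, of degrees less than $\alpha$ and $\beta$ respectively. We have $|g(hu)|\le Ch^2$ and $|dg(hu)|\le Ch$. So the quadratic quantities $h^{-2}|g|^2$ and $dg^\top dg$ change by $O(h^\alpha)$, while $f$ changes by $O(h^\beta)$.

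With polynomial data, (2) is a smooth function of $h$ with bounded derivatives, equal to $f(x)$ at $h=0$. Its $j$-th Taylor coefficient is a sum of integrals $\int k^{(i)}(|u|^2)Q(u)\,du$, with $Q$ homogeneous of degree $2i+j$. These vanish for odd $j$. For even $j$, polar coordinates and $i$ integrations by parts give a multiple of $\int k(t)t^{d/2-1+j/2}dt$. This vanishes for $0<j<\beta$, which proves the bias bound.

The variance is at most $C/(nh^d)$. When $h_n>\rho$, the estimator is bounded and the risk bound is trivial. ∎

*Sufficiency in Theorem 5.* Put $\Phi(B,u)=K(u,Bu)$, $\bar B(v)=\int_0^1dg(tv)\,dt$ and $p=fJ(dg)$. The maps $\bar B$ and $p$ are $\beta$-Hölder, and for small $h$,
$$\mathbb E\hat f_h(x)=\int\Phi(\bar B(hu),u)\,p(hu)\,du.$$
Expand in $h$, with remainder $O(h^\beta)$. The constant term is $f(x)$. For $0<j<\beta$, the coefficient of $h^j$ is a sum of terms $\int\partial_B^i\Phi(0,u)Q(u)\,du$, with $Q$ homogeneous of degree $j$. These vanish because $\int\Phi(B,u)Q(u)\,du=0$ for every $B$. The variance is bounded as before. ∎

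### A.2 From the risk to moments

**Lemma 8.** *Suppose that $K$ attains the rate $\beta$ on $\mu$ up to $n_0$. For $x\in S$, $h_{n_0}\le h\le1$ and $\|w\|_\beta\le1$,*
$$\Big|\int K_h(y-x)w(y)\,d\mu(y)-w(x)\Big|\le Ch^\beta.\tag{3}$$
*If $K(0)\ne0$, then also $\mu(B(x,h))\le Ch^d$.*

*Proof.* Both $1$ and $1+\frac14(w-\int w\,d\mu)$ belong to $\mathcal F^\beta(\mu)$. The bias is linear in the density, so (3) holds at $h=h_n$. For $h_{n+1}\le h\le h_n$, we have $\|K_h-K_{h_n}\|_\infty\le Cn^{-1}h^{-d}\le Ch^{2\beta}$. This gives (3) in general.

For $f=1$, the bound on the variance gives
$$\int K_{h_n}(y-x)^2d\mu(y)\le F(x,h_n)^2+A^2nh_n^{2\beta}\le Ch_n^{-d}.$$
Since $|K|\ge c$ on some ball $B(0,c)$, we get $\mu(B(x,ch_n))\le Ch_n^d$. This covers the radii $h\le c$, and larger radii are trivial. ∎

Take $w=1$, and then $w(y)=\langle\theta,y-x\rangle^j$ multiplied by a cutoff equal to $1$ on $B(x,1)$. We obtain (a), (b) and (c) with $\kappa=\alpha=\beta$ and $h_0=h_{n_0}$. If the rate holds for all $n$, we may take $h_0=0$.

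### A.3 Flatness

In A.3 to A.5 we assume the hypotheses of Proposition 7. The idea of differentiating a barycentre identity comes from the study of symmetric measures [Mattila and Preiss, 1995; Jaye et al., 2018]. Here only one kernel is available, it may change sign, and $D$ is unbounded.

**Lemma 9.** *For every $\delta>0$ there is $\Lambda\ge1$, independent of $D$, with the following property. If $x\in S$, $r>0$ and $\Lambda h_0\le r\le1/\Lambda$, then $d$ is an integer and, for some $d$-dimensional subspace $V$,*
$$d_H\big(S\cap B(x,r),\,(x+V)\cap B(x,r)\big)\le\delta r,$$
*where $d_H$ is the Hausdorff distance.*

*Proof.* **Step 1: a linear constraint.** Take $x=0$ and set
$$\Gamma_h=-h^{-d}\int(y/h)\,\nabla K(y/h)^\top d\mu(y).$$
By (a), the Hilbert–Schmidt norm of $\Gamma_h$ is at most $C$. Moreover $d_xm(0,h)=\Gamma_h-F(0,h)I$, and $|d_x^2m(\cdot,h)|\le C/h$ on $B(0,h)$. Hence, for $|y|\le h$,
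$$|\Gamma_hy-y|\le|m(y,h)|+|m(0,h)|+|F(0,h)-1|\,|y|+C|y|^2/h.\tag{4}$$

**Step 2: reduction to bounded dimension.** Suppose the lemma fails. Take counterexamples $(D_i,K_i,\mu_i,x_i,r_i)$ with $\Lambda=i$. Translate $x_i$ to $0$, dilate by $1/r_i$, and multiply the measure by $r_i^{-d}$. For $1/i\le h\le1/r_i$, (a) is preserved. On the new support $S_i$ we have
$$|F-1|\le A(r_ih)^\kappa,\qquad|m|\le Ar_i^{\alpha-1}h^\alpha.$$

Choose $t_i\to\infty$ with $r_i^{\alpha-1}t_i^\alpha\to0$. By (4), $\Gamma_{t_i}y-y\to0$ uniformly on bounded parts of $S_i$. The singular value decomposition gives $\Gamma_{t_i}=\Gamma'+\Gamma''$, with $\operatorname{rank}\Gamma'\le4C^2$ and $|\Gamma''|\le1/2$. Thus
$$y=(I-\Gamma'')^{-1}\Gamma'y+o(1).$$
So, for some $R_i\to\infty$, the set $S_i\cap B(0,R_i)$ lies within $o(1)$ of a subspace $E_i$ of dimension at most $4C^2$.

Pass to a subsequence and identify all the $E_i$ with one Euclidean space $E$. We may assume that the projections of $\mu_i|_{B(0,R_i)}$ converge weakly to a measure $\nu$ on $E$. We may also assume that $K_i|_E$ converges in $C^2$ to a function $K$ satisfying (1).

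Since $F\to1$, for each fixed $h$ and large $i$ we have $\mu_i(B(y,h))\ge ch^d$ for all $y\in S_i$. The supports therefore converge, locally in Hausdorff distance, to $\Sigma=\operatorname{supp}\nu$, and $0\in\Sigma$. For all $x\in\Sigma$ and $h>0$,
$$\nu(B(x,h))\le Ah^d,\qquad\int K_h(y-x)\,d\nu=1,\qquad\int(y-x)K_h(y-x)\,d\nu=0.\tag{5}$$

**Step 3: the dimension.** Let $V$ be the span of $\Sigma$, and apply Step 1 to $\nu$ inside $V$. By (4) and (5), $\Gamma_hy\to y$ as $h\to\infty$, for every $y\in\Sigma$. Hence $\Gamma_h\to I_V$.

On the other hand, differentiating $\int K(y/h)\,d\nu=h^d$ with respect to $h$ gives $\operatorname{tr}\Gamma_h=d$. So $d=\dim V$.

**Step 4: there are no holes.** By (5), $\nu$ has a bounded density on $V$. At every Lebesgue point in $\Sigma$, this density equals $1/\int_VK$. Consequently
$$\int_{V\setminus\Sigma}K_h(y-x)\,dy=0\qquad(x\in\Sigma,\ h>0).$$
Suppose that $\Sigma\ne V$. Then some open ball in $V\setminus\Sigma$ touches $\Sigma$ at a point, which we take as the origin. Integrating against $dh/h$ over $[\varepsilon,1]$ gives
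$$\int_{V\setminus\Sigma}|y|^{-d}\int_{|y|}^{|y|/\varepsilon}K(ry/|y|)\,r^{d-1}dr\,dy=0.$$
The region $|y|<\varepsilon$ contributes $O(1)$, and the region $|y|>1$ contributes nothing. For $\varepsilon\le|y|\le1$, the inner integral is at least $c-C|y|^d$, by (1). It follows that $|y|^{-d}$ is integrable on $(V\setminus\Sigma)\cap B(0,1)$. This is false, because of the touching ball.

Thus $\Sigma=V$, and the convergence of the supports contradicts the choice of the counterexamples. ∎

### A.4 Polynomial approximation

Let $\delta$ be small, to be fixed below. Dilate the space by a large constant depending on $\delta$, and rescale the mass as in Step 2. We keep the notation $\mu,S,h_0$. Since $j<\alpha$ in (c), we may now assume that:

- for $h_0\le h\le10$, (a) holds, the bound in (b) is $\delta$, and the bound in (c) is $\delta h^\alpha$;
- the conclusion of Lemma 9 holds for $\Lambda h_0\le r\le10$;
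- $\Lambda h_0\le\delta$, by the smallness assumption on $h_0$.

The constants $C$ below do not depend on $\delta$ or $\Lambda$.

Fix $x_*\in S$ as the origin, and let $V$ be its plane at radius $10$. Write $y=(u,z)\in V\times V^\perp$, so that $|z|\le10\delta$ on $S\cap B(0,10)$. Put $S_*=S\cap\bar B(0,5)$ and $\ell=\lfloor\alpha\rfloor$. The next iteration follows the scheme of [Caffarelli, 1989], with the kernel in place of a differential equation.

**Lemma 10.** *For each $x=(u_x,z_x)\in S_*$ there is a polynomial $G_x:V\to V^\perp$ of degree at most $\ell$, with coefficients bounded by $C\delta$, such that*
$$|z-G_x(u)|\le C\delta\,(|y-x|+h_0)^\alpha\qquad\text{for }y\in S\cap B(x,2).\tag{6}$$

*Proof.* Put $r_i=\lambda^i$ and $\varepsilon_i=C_0\delta r_i^\alpha$, where $\lambda$ is small and $C_0\ge10$. Starting from $G_0=0$, we construct $G_{i+1}$ whenever $r_i\ge h_0$, so that
$$|z-G_i(u)|\le\varepsilon_i\ \text{ on }S\cap B(x,2r_i),\qquad|d^j(G_{i+1}-G_i)(u_x)|\le C\varepsilon_ir_i^{-j}\quad(0\le j\le\ell).\tag{7}$$
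The first bound holds for $i=0$. Since $\alpha>\ell$, the second is summable over $i$. All derivatives of $G_i$ at $u_x$ are therefore at most $CC_0\delta$, which we may assume to be less than $1/4$.

Given $G=G_i$, write $r=r_i$ and $\varepsilon=\varepsilon_i$. Define
$$w(y)=z-G(u),\qquad\bar w(y)=\int w(y')K_r(y'-y)\,d\mu(y').$$
On $B(x,r)$, the function $\bar w$ involves only values of $w$ that are bounded by $\varepsilon$. Differentiating the kernel and using (a) gives
$$|d^j\bar w|\le C\varepsilon r^{-j}\quad\text{on }B(x,r),\qquad0\le j\le\ell+1.\tag{8}$$

For $y\in S\cap B(x,r)$, expand the polynomial $w$ at $y$. The constant term is handled by (b), and the term $z'-z$ by (c) with $j=1$. The other terms are monomials of degree between $1$ and $\ell$ in the $d$ coordinates of $u'-u$, with bounded vector coefficients. They are handled by (c) and polarisation. Hence
$$|\bar w(y)-w(y)|\le\delta\varepsilon+C\delta r^\alpha.\tag{9}$$

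For $|u-u_x|\le2\lambda r$, the point $(u,G(u))$ lies in $B(x,r)$. By (8), the map $U(u)=\bar w(u,G(u))$ satisfies $|d^jU|\le C\varepsilon r^{-j}$ there. Define $G_{i+1}-G_i$ to be the Taylor polynomial of $U$ of degree $\ell$ at $u_x$. This gives the second bound in (7).

For $y\in S\cap B(x,2\lambda r)$, (8) gives $|\bar w(y)-U(u)|\le C\varepsilon^2/r$. Together with (9) and Taylor's formula, this yields
$$|z-G_{i+1}(u)|\le\varepsilon\big(C\lambda^{\ell+1}+C/C_0+CC_0\delta+\delta\big).$$
Here $C$ does not depend on $\lambda$ or $C_0$. Since $\ell+1>\alpha$, we can choose $\lambda$, then $C_0$, then $\delta$, so that the bracket is at most $\lambda^\alpha$. This completes the induction.

Let $G_x$ be the last polynomial constructed, or the limit if $h_0=0$. By (7), $|G_x-G_i|\le C\varepsilon_i$ on $B_V(u_x,2r_i)$. Taking the largest available $i$ with $|y-x|<2r_i$ gives (6). If $h_0=0$ and $y=x$, let $i\to\infty$ instead. ∎

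### A.5 Proof of Proposition 7

**Step 1: the projection on $V$.** Let $x\in S_*$, and let $r>0$ satisfy $\Lambda h_0\le r\le1$. By (6), $|z-z_x|\le C\delta r$ on $S\cap B(x,r)$. The plane given by Lemma 9 at $(x,r)$ therefore makes an angle at most $C\delta$ with $V$. For small $\delta$, this has three consequences.

1. The projection of $S\cap B(x,r)$ is $C\delta r$-dense in $B_V(u_x,r)$.
2. For $x,x'\in S_*$, we have $|x-x'|\le\max(\Lambda h_0,\,2|u_x-u_{x'}|)$.
3. Every $u\in B_V(0,3)$ lies within $\Lambda h_0$ of the projection of $S_*$.

In 2, the case $|x-x'|\ge1$ follows from $|z|\le10\delta$.

To prove 3, let $t\le10\delta$ be the distance in question. It is attained at some $x\in S\cap B(0,4)$. If $t>\Lambda h_0$, then 1 with $r=2t$ gives a projected point at distance at most $2C\delta t<t$. This is a contradiction.

**Step 2: a local graph.** Let $Z$ be a maximal $\Lambda h_0$-separated subset of the projection of $S_*$. If $h_0=0$, let $Z$ be the whole projection. Choose a point $x\in S_*$ above each element of $Z$.

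For two such points, put $r=|x-x'|$, so that $\Lambda h_0\le r\le2|u_x-u_{x'}|$. If $r\le1$, then (6) gives $|G_x-G_{x'}|\le C\delta r^\alpha$ on a $C\delta r$-dense subset of $B_V(u_x,r)$. For small $\delta$, Markov's inequality for polynomials extends this bound to the whole ball, and gives
$$|d^j(G_x-G_{x'})(u_x)|\le C\delta\,|u_x-u_{x'}|^{\alpha-j},\qquad0\le j\le\ell.$$
For $r>1$, this follows from the bound on the coefficients.

Whitney's extension theorem [Stein, 1970, Ch. VI, Thm 4] now provides $g:V\to V^\perp$ with $\|g\|_\alpha\le C\delta$ and with Taylor polynomial $G_x$ at each $u_x\in Z$. The extension operator is linear and can be applied to every scalar component $\langle\theta,\cdot\rangle$. So $C$ does not depend on $D$.

By (6), property 2 and the maximality of $Z$,
$$|z-g(u)|\le C\delta(\Lambda h_0)^\alpha\quad\text{on }S_*.\tag{10}$$
By property 3, the graph of $g$ over $B_V(0,3)$ lies within $C\Lambda h_0$ of $S$.

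If $h_0=0$, then $S$ coincides with this graph in $B(0,3)$. The inverse function theorem rewrites it as a graph over its tangent plane, and the proposition holds with $M=S$.

**Step 3: gluing when $h_0>0$.** We use the following result [Fefferman et al., 2020, Thm 2].

> Suppose that every set $S\cap B(x,1)$, $x\in S$, is within Hausdorff distance $\delta\le c(d)$ of a unit $d$-disc centred at $x$. Then there is a smooth closed $d$-manifold $N$ with $d_H(S,N)\le5\delta$ and reach at least $1/3$. On the $1/3$-neighbourhood of $N$, the nearest-point projection $\pi$ satisfies $|d^j\pi|\le C(d,j)$ for $j\geq1$. At each $x\in S$, $d\pi(x)$ is within $C(d)\delta$ of the orthogonal projection on the direction of the disc.

Let $(x_a)$ be a maximal $1$-separated subset of $S$. Step 2 gives a graph parametrisation $\gamma_a:B_{V_a}(0,3)\to\mathbb R^D$ near each $x_a$. The differential of $\phi_a=\pi\circ\gamma_a$ is within $C\delta$ of the inclusion of $V_a$. So $\phi_a$ is a bi-Lipschitz chart of $N$, with bounded $\alpha$-Hölder norm in coordinates centred at $x_a$.

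The image of $\phi_a$ contains $N\cap B(x_a,2)$. Indeed, every point of this set is within $C\delta$ of some $\phi_a(u)$ with $|u|\le2$. The set $N\cap B(\phi_a(u),2C\delta)$ is connected, by the bound on the reach. The image of $\phi_a$ is open and closed in it.

Put $\psi_a=\gamma_a\circ\phi_a^{-1}$. By flatness, the balls $B(x_a,2)$ have bounded overlap. They therefore carry a partition of unity $(\chi_a)$ on $N$ with bounded derivatives. Define
$$\psi=\sum_a\chi_a\psi_a,\qquad M=\psi(N).$$
Each vector $\psi_a(p)-p$ is normal to $N$ at $p$ and has length $O(\delta)$. Hence $\pi\circ\psi=\mathrm{id}_N$. So $\psi$ is a uniformly $\alpha$-Hölder embedding with a Lipschitz inverse, and $M\in\mathcal C^d_\alpha(\rho,L)$ by the inverse function theorem.

For $y\in S$, (10) gives $|y-\psi_a(\pi y)|\le C(\Lambda h_0)^\alpha$ whenever $\chi_a(\pi y)\ne0$. The same bound then holds for $|y-\psi(\pi y)|$.

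Conversely, each $p\in N$ is within $C\Lambda h_0$ of $\pi y$ for some $y\in S$, by Step 2. Then $|\psi(p)-y|\le C\Lambda h_0$. Undoing the dilation completes the proof. ∎

### A.6 Proofs of Theorems 3, 4 and 5

Theorem 4 follows from Lemma 8 and Proposition 7.

When $h_0=0$ and $K$ is radial, we also have
$$\mu=\mu_M.\tag{11}$$
Indeed, by (a), $\mu$ has a bounded density with respect to $\mu_M$. At each Lebesgue point, $F(x,h)$ tends to this density, because $K$ integrates to one on the tangent plane. By (b), the density is $1$.

This proves the necessity in Theorem 3. The sufficiency is Proposition 1.

For the necessity in Theorem 5, choose a radial kernel $K$ of order $2\beta+1$. Such a kernel exists because $k(0)$ and the moments of $k$ are linearly independent functionals. For $1\le j<\beta+1$, the kernel $(1+\langle\theta,v\rangle^j)K(v)$ has order $\beta$. Apply (3) with $w=1$ to this kernel and to $K$, and subtract. We obtain
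$$\Big|\int\langle\theta,y-x\rangle^jK_h(y-x)\,d\mu(y)\Big|\le Ch^{\beta+j}\le Ch^{\beta+1}.$$
Finitely many powers $\langle\theta,\cdot\rangle^j$ span the homogeneous polynomials of degree $j$, so the bound is uniform in $\theta$. Proposition 7 applies with $\alpha=\beta+1$, $\kappa=\beta$ and $h_0=0$. We conclude by (11). ∎

### A.7 Proof of Theorem 2

Every radial kernel has order $2$, so the sufficiency is Proposition 1. For the necessity, Lemma 8 gives (a) and
$$|F(x,h)-1|+|m(x,h)|\le Ch^2\qquad(x\in S,\ 0<h\le1).\tag{12}$$
By Proposition 7 with $\alpha=3/2$, and by (11), we have $\mu=\mu_M$ with $M\in\mathcal C^d_{3/2}(\rho,L)$. Put $c_K=\int_{\mathbb R^d}u_1^2\,k(|u|^2)\,du$, which is positive.

**Step 1: curvature exists almost everywhere.** This step is qualitative, so its constants may depend on $D$. For a smooth vector field $\xi$, the symmetry of $K$ gives
$$h^{-2}\iint\langle\xi(y)-\xi(x),y-x\rangle K_h(y-x)\,d\mu\,d\mu=-2h^{-2}\int\langle\xi(x),m(x,h)\rangle\,d\mu.$$
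Since $M$ is $C^1$, the left side tends to $c_K\int\operatorname{div}_M\xi\,d\mu$ as $h\to0$. By (12),
$$\Big|\int\operatorname{div}_M\xi\,d\mu\Big|\le C\int|\xi|\,d\mu.$$

In a chart, take $\xi=(0,\varphi(u))$ near the graph, with $\varphi$ compactly supported. The inequality becomes $|\int dJ(dg)[d\varphi]\,du|\le C\|\varphi\|_{L^1}$. Thus $\operatorname{div}\big(dJ(dg)\big)\in L^\infty$.

The function $J$ is uniformly convex near $0$, and $dg$ is small in a small chart. The standard difference quotient argument [Giaquinta, 1983, Ch. II] gives $g\in W^{2,2}_{\rm loc}$.

The tangent plane is thus a continuous $W^{1,2}$ function on $M$. It is differentiable in the $L^2$ sense almost everywhere [Ziemer, 1989, Thm 3.4.2]. Take the tangent chart at such a point $x$, and put $g_h(u)=h^{-2}g(hu)$. There is a symmetric bilinear map $\mathrm{II}$ such that
$$dg_h\to\mathrm{II}(u,\cdot),\qquad g_h\to\tfrac12\mathrm{II}(u,u)\qquad\text{in }L^2(B(0,1)).\tag{13}$$
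The second limit follows from the first by summing Poincaré's inequality over dyadic balls and using $g(0)=0$.

**Step 2: curvature is bounded.** Put $H=\operatorname{tr}\mathrm{II}$, and let $\|\cdot\|$ denote the Hilbert–Schmidt norm. Both $hg_h$ and $h\,dg_h$ tend to zero uniformly. So (2) and (13) give
$$F(x,h)=1+h^2\int\Big(\tfrac14k'(|u|^2)\,|\mathrm{II}(u,u)|^2+\tfrac12k(|u|^2)\,\|\mathrm{II}(u,\cdot)\|^2\Big)du+o(h^2).$$
Integration by parts gives
$$\int k'(|u|^2)\,u_au_bu_cu_e\,du=-\tfrac{c_K}2(\delta_{ab}\delta_{ce}+\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc}).$$
Substitute this, and expand the normal part $m^\perp$ of $m$ in the same way. We obtain
$$F(x,h)=1+\tfrac{c_K}8\big(2\|\mathrm{II}\|^2-|H|^2\big)h^2+o(h^2),\qquad m^\perp(x,h)=\tfrac{c_K}2Hh^2+o(h^2).$$
On smooth manifolds these expansions are classical [Karp and Pinsky, 1989; Hein et al., 2007].

By (12), the second expansion gives $|H|\le C$. The first then gives $\|\mathrm{II}\|\le C$ almost everywhere, with $C$ independent of $D$.

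Finally, shrink $\rho$, in terms of $L$ only, so that all charts have slope at most $1$. In such a chart, $\mathrm{II}$ evaluated on coordinate vectors is the normal part of $(0,\partial_a\partial_bg)$. This normal part has length at least $|\partial_a\partial_bg|/\sqrt2$. The weak Hessian of $g$ is therefore bounded by $C$. Hence $M\in\mathcal C^d_2(\rho,C)$ and $\tau_M\ge\min(\rho/2,1/C)$. ∎

### A.8 Proof of Theorem 6

Attainability is Proposition 1 with $\alpha=\beta=s$.

The bound $s\le\beta$ is the usual two-point argument. Perturb $f=1$ by a centred ambient bump of width $h_n$ and height $ch_n^\beta$. The Kullback–Leibler divergence between the two sample laws is $O(c^2nh_n^{2\beta+d})=O(c^2)$.

It remains to prove that $s\le\alpha_M$. Put $t=n^{-1/(2s+d)}$ and $b=b_n$. Define $F$ and $m$ with $W_n(x,y)$ in place of $K_h(y-x)$. As in Lemma 8,
$$|F-1|+|m|\le Ct^s\quad\text{on }M.$$
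By Cauchy–Schwarz, $\int W_n(x,\cdot)^2d\mu_M\ge cb^{-d}$. The bound on the variance then forces $b\ge ct$ for large $n$.

Work in a chart $z=g(u)$ of slope at most $\delta$, and let $m^\perp$ be the $z$-component of $m$. Near $M$ we have $|d^jm^\perp|\le C_jb^{1-j}$. On $M$ we have $\partial_zm^\perp=-FI+O(\delta)$ and $|m^\perp|\le Ct^s=o(b)$.

For small $\delta$, the implicit function theorem applies on every ball $B(u_0,cb)$ well inside the chart. There the zero set of $m^\perp$ is the graph of a map $\gamma$ with
$$|g-\gamma|\le Ct^s,\qquad|d^j\gamma|\le C_jb^{1-j}\le C_j't^{1-j}\quad(j\ge1).$$
This zero set is a variant of the density ridge of [Genovese et al., 2014].

Fix a non-integer $a\in(1,s)$. For small $r$, choose $n$ with $t\asymp r^{a/s}$, so that $r\le cb$. On $B(u_0,r)$, the Taylor polynomial of $\gamma$ of degree $q$ approximates $g$ within
$$Cr^a+C_q\,r^{1+q(1-a/s)}.$$
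For a large fixed $q$, this is $O(r^a)$. Uniform approximation of order $r^a$ by polynomials of bounded degree characterises $a$-Hölder functions [Campanato, 1964]. Thus $M$ is $a$-Hölder. Letting $a\uparrow s$ finishes the proof. ∎
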